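# A Sharp Firing-Rate Threshold for Multisensory Decoding with Incommensurate Tonic Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the firing rates at which tonically firing ideal or leaky integrate-and-fire neurons can multiplex several sensory streams of unlimited duration. The stimuli have finite energy and finitely many spatial modes, and each modality has its own temporal bandwidth. The threshold is given by a marriage condition between stimulus frequencies and their aliases, which can be strictly stronger than the Nyquist-type spike count.

Suppose that the spontaneous rates are rationally independent and that the condition holds for slightly enlarged bands. Then, for generic receptive fields, every stimulus of any amplitude is stably decodable, and it is uniquely determined by the pooled spike train without neuron labels. If the condition fails for slightly reduced bands, no receptive fields allow stable decoding of any stimulus. We also prove exact uniqueness from labeled spikes for conductance-based neurons that approach a stable firing cycle in both time directions, and a dual identification theorem. Examples show that the spike count can underestimate the number of neurons by a factor approaching two, and that diverse rates remove this loss in a large audiovisual circuit.

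## 1 Introduction

How many neurons, firing how fast, does a circuit need to carry several senses at once? Lazar and Slutskiy [1] formulated this question for a bank of multisensory receptive fields followed by spiking neurons. They modeled stimuli as trigonometric polynomials, reduced decoding and identification to linear systems, and compared the number of spikes with the number of unknowns. They also envisaged other signal spaces, biophysical spike generators, and recovery from unlabeled spikes.

Spike counting is the standard criterion in time encoding [2, 3]. For mixtures of signals, Adam, Scholefield and Vetterli [4, 5] obtained a Nyquist-type count for randomly drawn stimuli in a fixed finite-dimensional space. Such results do not control sensitivity to noise as the duration grows. On the whole time axis, the same authors treated identical neurons encoding a single signal [6]. Those neurons fire in a fixed cyclic order, so their labels are unnecessary. For Hodgkin–Huxley neurons with additive input, the analysis in [7] uses an approximation based on phase response curves.

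The closest linear results are as follows. Venkataramani and Bresler [8] proved necessary density conditions for sampling the outputs of a multichannel system. Seidner and Feder [9] found that equal sampling rates can prevent recovery at the Nyquist count. Unequal bandwidths and periodic sampling patterns are treated in [10, 11]. For independent lattices, Führ and Lemvig [12] related dual frames with the same shift structure to coverings of the frequency domain. These works concern sampling times fixed in advance.

Here we give a threshold for the nonlinear, stimulus-dependent encoder on the whole time axis. It is a number $\rho^*$ computed from the bandwidths and the spike generators, without reference to the receptive fields. For integrate-and-fire (IAF) neurons with rationally independent spontaneous rates, $\rho^*>1$ implies that generic receptive fields encode **every** finite-energy bandlimited stimulus stably, and uniquely even without labels. If $\rho^*<1$, no receptive fields encode **any** such stimulus stably. The critical case $\rho^*=1$ is not decided.

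The proof has two main steps. We first show that the marriage condition places each stimulus frequency in a finite square system of aliasing equations. We then use unique continuation to pass from periodic spike trains to arbitrary responses.

Several classical ideas enter: matching theory [13, 14], measure counting for partial translations [15], generic invertibility of filter banks [16], Beurling's limits of translates [17], Sjöstrand's commutator argument [18], and exponential decay of null vectors, familiar from [19].

## 2 Modeling Stimuli, Receptive Fields and Spike Generation

We write $\hat f(\xi)=\int f(t)e^{-2\pi j\xi t}dt$. The symbol $\|\cdot\|$ denotes the $L^2$ or $\ell^2$ norm, $|E|$ denotes Lebesgue measure, and $\#F$ denotes cardinality. Constants $C$ may change from line to line.

### 2.1 Modeling the Stimuli

Expanding each modality in its real spatial modes gives scalar *channels* $c=1,\dots,d$ with Nyquist rates $B_c>0$. Mono audio contributes one channel. A video of spatial orders $L_1,L_2$, as in [1], contributes $(2L_1+1)(2L_2+1)$.

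**Definition 1.** For $\rho>0$ put $I_c(\rho)=[-\rho B_c/2,\rho B_c/2]$ and
$$\mathcal H_\rho=\{u\in L^2(\mathbb R;\mathbb C^d):\operatorname{supp}\hat u_c\subset I_c(\rho)\text{ for all }c\}.$$
A *stimulus* is a real-valued element of $\mathcal H=\mathcal H_1$.

### 2.2 Modeling the Receptive Fields

Fix any memory length $S>0$. Neuron $i=1,\dots,N$ receives the current $v^i=h^i*u=\sum_c h^{ic}*u_c$. This current is bounded and continuous, and tends to zero at $\pm\infty$.

**Definition 2.** The kernel space is $\mathcal F=L^1([0,S];\mathbb R^{N\times d})$. A set $\mathcal G\subset\mathcal F$ is *generic* if it is open and there is a finite-dimensional space $P$ of step functions such that, for every $h\in\mathcal F$, we have $h+p\in\mathcal G$ for almost every $p\in P$.

Such a set is dense, and prevalent in the sense of [20].

### 2.3 Modeling the Spike Generators

An IAF neuron obeys $\dot V=-\lambda_iV+b_i+v^i$. It spikes and resets to $0$ on reaching $\delta_i>0$. It is *ideal* if $\lambda_i=0$ and *leaky* if $\lambda_i>0$. We assume $b_i>\lambda_i\delta_i$, so that without input it fires periodically at a *spontaneous rate* $r_i$.

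A *response* consists of one spike train $(t^i_k)_{k\in\mathbb Z}$ per neuron, obeying these rules, with $t_k^i\to\pm\infty$ as $k\to\pm\infty$. The phases of the neurons are arbitrary. The t-transform is
$$(g^i_k*v^i)(t^i_k)=q^i_k,\qquad g^i_k(s)=e^{-\lambda_is}\mathbf 1_{[0,\,t^i_k-t^i_{k-1}]}(s),\qquad q^i_k=\delta_i-b_i\int g^i_k. \tag{1}$$

**Definition 3.** Fix rates $r_i>0$ and nonzero real windows $g^i$ with $|g^i(s)|\le Ce^{-a|s|}$ for some $a>0$. The operator
$$(\Phi w)^i_k=(g^i_k*h^i*w)(t^i_k) \tag{2}$$
is *tonic* if the $t_k^i$ increase strictly in $k$, the $g_k^i$ share an exponential bound, and
$$t^i_k-t^i_{k-1}\to1/r_i,\qquad \|g^i_k-g^i\|_1\to0\qquad(|k|\to\infty).$$
We write $\Phi_\theta$ for the periodic case $t^i_k=\theta_i+k/r_i$, $g^i_k=g^i$. The *blind set* $Z_i$ is the set of real zeros of $\hat g^i$. It is locally finite because $\hat g^i$ is analytic in a strip.

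Since $v^i\to0$, every IAF response gives a tonic operator, with $g^i(s)=e^{-\lambda_is}\mathbf 1_{[0,1/r_i]}(s)$. The blind set is empty for a leaky neuron and equals $r_i\mathbb Z\setminus\{0\}$ for an ideal one.

**Definition 4.** A response is *stable* if $\|\Phi w\|\ge A\|w\|$ on $\mathcal H$ for some $A>0$.

For known receptive fields, both $\Phi$ and $q$ are computed from the spikes. A stable response therefore yields the decoder $u=\Phi^+q$. An error $e$ in $q$, such as threshold noise, changes its output by at most $\|e\|/A$.

## 3 Multisensory Decoding

A neuron firing periodically at rate $r_i$ supplies one equation for each class of frequencies modulo $r_i$. At frequency $\xi$ there are $D_\rho(\xi)=\#\{c:\xi\in I_c(\rho)\}$ unknowns.

**Definition 5.** The *marriage condition at scale* $\rho$ is
$$\sum_{\xi\in F}D_\rho(\xi)\le\sum_{i=1}^N\#\big((F\setminus Z_i)\bmod r_i\big)\qquad\text{for every finite }F\subset\mathbb R. \tag{3}$$
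The *margin* $\rho^*$ is the supremum of the scales at which (3) holds, or $0$ if there are none.

For one channel and one IAF neuron, $\rho^*=r_1/B_1$. For any IAF circuit, scaling all rates by a common factor scales $\rho^*$ by that factor. Thus $\rho^*=1$ occurs at most once on each ray of rate vectors.

**Theorem 1. (Multisensory Decoding Threshold)** Consider $N$ ideal or leaky IAF neurons.

**(a)** Suppose that $r_1,\dots,r_N$ are linearly independent over $\mathbb Q$ and $\rho^*>1$. There is a generic set of receptive fields, each of which has the following properties.

1. Every response to every stimulus is stable, and remains so when finitely many measurements are discarded.
2. For some $\eta>0$, one stability constant $A$ serves all responses to all stimuli with $\|u\|_\infty\le\eta$.
3. If responses to two stimuli have the same pooled set $\bigcup_i\{t^i_k:k\in\mathbb Z\}$, the stimuli are equal.

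**(b)** Suppose that $\rho^*<1$, with no assumption on the rates. For every $h\in\mathcal F$, no response to any stimulus is stable.

**(c)** Suppose that (3), with every $Z_i$ replaced by $\emptyset$, fails at some scale $\rho<1$. For leaky neurons this just means $\rho^*<1$. Then, for every $h\in\mathcal F$ and every response to the zero stimulus, there is an infinite-dimensional space of *invisible* stimuli. Every member satisfying $\|v^i\|_\infty<b_i-\lambda_i\delta_i$ for all $i$ admits exactly that response.

The lemmas below hold for arbitrary windows as in Definition 3.

### 3.1 Reduction to Finite Systems

A *column* is a pair $(c,\xi)$, and a *row* is a pair $(i,\zeta+r_i\mathbb Z)$. This row *contains* the column if $\xi\in\zeta+r_i\mathbb Z$. It *sees* the column if, in addition, $\xi\notin Z_i$. A row *meets* a set of columns if it contains one of them.

Let $\mathcal C_\rho$ be the compact set of columns with $\xi\in I_c(\rho)$. Condition (3) says that each finite $X\subset\mathcal C_\rho$ is seen by at least $\#X$ rows. By Hall's theorem [13], this is equivalent to matching the columns of each such $X$ to distinct rows that see them.

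For a compact set $E$ of columns, let $E_c$ be its frequencies in channel $c$. Put $E_*=\bigcup_cE_c$ and
$$\Delta(E)=\sum_c|E_c|-\sum_i|E_*\bmod r_i|.$$

**Lemma 1.** Let the rates be rationally independent.

(a) If every finite $X\subset E$ is met by at least $\#X$ rows, then $\Delta(E)\le0$.

(b) If every finite set $R$ of rows meeting $E$ contains at least $\#R$ columns of $E$ in total, then $\Delta(E)\ge0$.

**Proof:** Put $Q=\{\sum_i k_ir_i:k_i\in\{0,\dots,n-1\}\}$. Let $X_y$ consist of the columns of $E$ with frequency in $y+Q$. Then
$$\int\#X_y\,dy=n^N\sum_c|E_c|.$$
Let $R^+_y$ be the set of rows meeting $X_y$. Let $R^-_y\subset R_y^+$ consist of those whose columns in $E$ all belong to $X_y$.

For each $i$, the set $y+Q$ splits into $n^{N-1}$ progressions of length $n$ and step $r_i$. By independence, they lie in distinct rows. Within a fixed class modulo $r_i$ that meets $E_*$, there are $n+O(1)$ positions of such a progression that meet $E_*$. There are also $n+O(1)$ positions that contain the entire intersection of the class with $E_*$. The errors are uniform because $E_*$ is bounded. Hence
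$$\int\#R^\pm_y\,dy=n^N\sum_i|E_*\bmod r_i|+O(n^{N-1}).$$
In case (a), $\#X_y\le\#R_y^+$. In case (b), $\#R^-_y\le\#X_y$. Integrate and let $n\to\infty$. ∎

A *block* is a finite set $X\subset\mathcal C_\rho$, matched to distinct rows that see the respective columns, such that these rows contain no column of $\mathcal C_\rho\setminus X$. It represents a square system with no outside unknowns.

**Lemma 2.** If the rates are rationally independent and $\rho<\rho^*$, every column of $\mathcal C_\rho$ belongs to a block.

**Proof:** Define *weak blocks* by replacing "see" with "contain" in the matching. We use two observations.

*Gluing.* Let $X$ be a block, and let $Y\subset\mathcal C_\rho\setminus X$ be finite. Suppose that $Y$ is matched to distinct rows that see it and whose columns in $\mathcal C_\rho$ lie in $X\cup Y$. These rows contain columns outside $X$, so they were not used for $X$. Hence $X\cup Y$ is a block. In particular, finite unions of blocks are blocks. The same holds for weak blocks.

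*Translation.* If $X$ is a weak block, so is $(X+y)\cap\mathcal C_\rho$ for all small $y$, with the translated rows. Indeed, the bands are compact and the rows are discrete, so a small shift brings no new column into a band.

Let $K$ be the set of columns of $\mathcal C_\rho$ that belong to no weak block. By translation, $K$ is compact. Suppose that $K\neq\emptyset$.

For a nonempty finite set $R$ of rows meeting $K$, let $K(R)$ be the set of columns of $K$ they contain. We claim that
$$\#K(R)\ge\#R+1. \tag{4}$$
Otherwise take a minimal counterexample $R$. Minimality gives $\#K(R)=\#R$, and Hall's theorem gives a perfect matching between $R$ and $K(R)$. The finitely many other columns of $\mathcal C_\rho$ in these rows lie in one weak block. Gluing puts $K(R)$ in a weak block, a contradiction. This proves (4), and Lemma 1(b) gives $\Delta(K)\ge0$.

We now thicken $K$. Call a point $x$ of a compact subset $E$ of a line or circle *$\sigma$-isolated* if $x+y\notin E$ for $0<y\le\sigma$. These points are the left endpoints of the gaps longer than $\sigma$. Their number $n_E(\sigma)$ is finite, and
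$$|E+[0,s]|=|E|+\int_0^sn_E(\sigma)\,d\sigma.$$

If a row is $\sigma$-isolated in $K_*\bmod r_i$, then each column $(c,\xi)\in K$ that it contains is $\sigma$-isolated in $K_c$. By (4), the isolated columns outnumber the isolated rows by at least one. This also holds when there are no isolated rows, since the maximum of a nonempty $K_c$ is isolated. Therefore
$$\Delta(K+[0,s])\ge\Delta(K)+s>0.$$
For small $s$, however, $K+[0,s]\subset\mathcal C_{\rho'}$ with $\rho'<\rho^*$. This contradicts Lemma 1(a). Thus $K=\emptyset$.

By compactness, $\mathcal C_\rho$ is covered by small translates of finitely many weak blocks. All but finitely many of these translates avoid $\bigcup_iZ_i$, and so are blocks. The set $Y$ of columns belonging to no block is therefore finite. By (3), match $Y$ to distinct rows that see it. The other columns of $\mathcal C_\rho$ in those rows lie in one block. Gluing shows that $Y=\emptyset$. ∎

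### 3.2 Periodic Spike Trains

Parseval's identity gives, for bandlimited $w$,
$$\|\Phi_\theta w\|^2=\sum_ir_i\int_0^{r_i}|Y^i(\zeta)|^2d\zeta,\qquad Y^i(\zeta)=\sum_{\xi\in\zeta+r_i\mathbb Z}\sum_c e^{2\pi j\xi\theta_i}\hat g^i(\xi)\hat h^{ic}(\xi)\hat w_c(\xi). \tag{5}$$
The coefficients of $\hat w_c(\xi)$ in (5) form the *aliasing matrix*, with the rows and columns defined above.

**Lemma 3.** Let the rates be rationally independent and $\rho<\rho^*$. There is a generic set $\mathcal G_\rho$ such that each $h\in\mathcal G_\rho$ admits $A>0$ with
$$\|\Phi_\theta w\|\ge A\|w\|\qquad\text{for all }\theta\in\mathbb R^N,\ w\in\mathcal H_\rho.$$

**Proof:** For each $x\in\mathcal C_\rho$, choose a block $X\ni x$. Choose $y_x>0$ so that, for $|y|\le y_x$, the shifted rows still see their matched columns and contain no column of $\mathcal C_\rho$ outside $X+y$. Finitely many of the intervals $x+(-y_x,y_x)$ cover $\mathcal C_\rho$. Retain only their blocks.

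For each retained block, let $M_\theta(y)$ be the square submatrix on $X+y$ and its matched rows. It maps the values of $\hat w$ on $X+y$, which are zero outside the bands, to the corresponding values of the $Y^i$.

Its singular values do not depend on $\theta$. Indeed, independence lets us choose a unimodular function $\chi$ on the relevant cosets of $\sum_l r_l\mathbb Z$ with
$$\chi\Big(\xi+\sum_l k_lr_l\Big)=\chi(\xi)\exp\Big(2\pi j\sum_l k_lr_l\theta_l\Big).$$
The ratio $e^{2\pi j\xi\theta_i}/\chi(\xi)$ is constant on each row of neuron $i$. So $M_\theta(y)$ differs from $M_0(y)$ only by unitary diagonal factors.

Let $\mathcal G_\rho$ be the open set of $h$ for which $\det M_0(y)\ne0$ for every retained block and all $|y|\le y_x$. For such $h$ the inverses are uniformly bounded. Integrating over $y$, summing over the blocks and using (5) proves the lower bound.

It remains to prove genericity. Let $n$ bound the block sizes. Let $P$ consist of the fields whose entries are real combinations of $\mathbf 1_{[l\ell,(l+1)\ell]}$, $0\le l<2n$. Choose $\ell$ so that $2n\ell\le S$ and $\ell|\xi|<1/2$ at all frequencies involved. Then $\hat p^{ic}(\xi)$ is a nonzero factor times an arbitrary real polynomial of degree less than $2n$ in $e^{-2\pi j\ell\xi}$.

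Fix $h$ and a block, and use the field $h+p$. Distinct row–column incidences involve distinct triples $(i,c,\xi)$. With complex coefficients in $p$, interpolation makes the corresponding transfer values arbitrary. The matching contributes a nonzero monomial to the determinant. Thus, for each fixed $y$, the determinant is a nonzero polynomial in $p$, and is nonzero for almost every real $p$.

This handles the finitely many exceptional $y$: the endpoints $\pm y_x$, the shifts at which a frequency is blind, and those at which two frequencies, possibly equal, sum to zero.

For all other $y$, interpolation at conjugate pairs shows that *real* coefficients already give arbitrary complex values to all incident entries. The map from $(y,p)$ to these entries is then a submersion. The determinant vanishes on a complex hypersurface, which is a finite union of manifolds of real codimension at least two. Its preimage is a union of finitely many manifolds of dimension at most $\dim P-1$, and so projects to a null subset of $P$. ∎

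### 3.3 Stimulus-Dependent Spike Trains

Call an operator $(\Psi w)_\alpha=\int\kappa_\alpha(t_\alpha-s)w(s)\,ds$ *local* if $|\kappa_\alpha(s)|\le Ce^{-a|s|}$ and each unit interval contains at most $C$ of the times $t_\alpha$. By Cauchy–Schwarz,
$$\sum_\alpha\Big(\int|\kappa_\alpha(t_\alpha-s)|\,|w(s)|\,ds\Big)^2\le C\sup_\alpha\|\kappa_\alpha\|_1\,\|w\|^2\qquad(w\in L^2). \tag{6}$$

A tonic operator $\Phi$ is local. Moreover, given $\ell,\varepsilon>0$, for every sufficiently large $|\tau|$ there is a phase vector $\theta$ such that, after renumbering,
$$\|(\Phi-\Phi_\theta)f\|\le\varepsilon\|f\|\qquad\text{if }\operatorname{supp}f\subset[\tau-\ell,\tau+\ell]. \tag{7}$$
To see this, let $\theta_i$ be the spike of neuron $i$ nearest to $\tau$, and give it index $0$. By exponential decay, indices $|k|>k_0$ contribute at most $\varepsilon\|f\|/4$ to each operator, with $k_0$ independent of $\tau$. The remaining kernels differ by $o(1)$ in $L^1$, so (6) applies. The same argument gives (7) for *all* $\tau$ if all interspike intervals and windows are close enough to their limits.

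**Lemma 4.** Let $\Psi$ be local, $0<\rho_1<\rho$, and $A,C_0>0$. Assume that for all $\ell,\varepsilon>0$ there is $T$ with the following property. For each $|\tau|\ge T$, some operator $\Psi_\tau:L^2\to\ell^2$ of norm at most $C_0$ satisfies
$$\|\Psi_\tau w\|\ge A\|w\|\quad(w\in\mathcal H_\rho),\qquad \|\Psi_\tau f\|\le\|\Psi f\|+\varepsilon\|f\|\quad(\operatorname{supp}f\subset[\tau-\ell,\tau+\ell]).$$
Then $\Psi$ is bounded below on $\mathcal H_{\rho_1}$.

There is also a single pair $(\ell,\varepsilon)$, depending only on the bands, the constants above and the locality constants, for which the hypothesis with $T=0$ gives the lower bound $A/2$.

**Proof:** Fix $\rho'\in(\rho_1,\rho)$. Take a Schwartz function $\varphi$ with $\|\varphi\|=1$ and compactly supported Fourier transform. Put
$$\varphi_\tau(t)=L^{-1/2}\varphi\big((t-\tau)/L\big).$$
For large $L$, multiplication by $\varphi_\tau$ maps $\mathcal H_{\rho'}$ into $\mathcal H_\rho$. Choose $\ell$ so that $\psi_\tau=\varphi_\tau\mathbf 1_{\{|t-\tau|>\ell\}}$ has norm at most $\varepsilon$.

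For $w\in\mathcal H_{\rho'}$ and $|\tau|\ge T$, the hypothesis gives
$$A\|\varphi_\tau w\|\le\|\Psi(\varphi_\tau w)\|+\varepsilon\|\varphi_\tau w\|+C\|\psi_\tau w\|.$$
For $|\tau|<T$, use $\|\varphi_\tau w\|\le\|\varphi_\tau w\mathbf 1_J\|+\|\psi_\tau w\|$, where $J=[-T-\ell,T+\ell]$.

Take norms in $L^2(d\tau)$. Since
$$\|\varphi_\tau(s)-\varphi_\tau(t)\|_{L^2(d\tau)}\le\|\varphi'\|\,|s-t|/L,$$
Minkowski's inequality and (6) let us replace $(\Psi(\varphi_\tau w))_\alpha$ by $\varphi_\tau(t_\alpha)(\Psi w)_\alpha$ at a total cost of $C\|w\|/L$. Hence
$$A\|w\|\le\|\Psi w\|+C(L^{-1}+\varepsilon)\|w\|+A\|w\mathbf 1_J\|.$$
With $L$ large and $\varepsilon$ small,
$$\tfrac A2\|w\|\le\|\Psi w\|+A\|w\mathbf 1_J\|\qquad(w\in\mathcal H_{\rho'}). \tag{8}$$
The last term is absent when $T=0$, which proves the second assertion.

Next let $w\in\mathcal H_{\rho_1}$ satisfy $\Psi w=0$. Put $\mu_n=\|t^nw\|/n!$, initially allowing infinite values. The function $p(t)=\sin(\beta t)/\beta$ is $1$-Lipschitz and satisfies $|p(t)|\le|t|$. For fixed $n$ and small $\beta$, we have $p^nw\in\mathcal H_{\rho'}$. Since $\Psi w=0$,
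$$(\Psi(p^nw))_\alpha=\int\kappa_\alpha(t_\alpha-s)\big(p(s)^n-p(t_\alpha)^n\big)w(s)\,ds.$$
Use the bounds
$$|p(s)^n-p(t_\alpha)^n|\le\sum_{l=1}^n\binom nl|t_\alpha-s|^l|s|^{n-l},\qquad |x|^le^{-a|x|}\le l!\,(2/a)^le^{-a|x|/2}.$$
Apply (6) and (8), and let $\beta\to0$ using Fatou's lemma. With $C$ independent of $n$, we obtain
$$\mu_n\le C\sum_{l=1}^n(2/a)^l\mu_{n-l}+C(T+\ell)^n\mu_0.$$
By induction, $\mu_n\le R^n\mu_0$ for a sufficiently large $R$. Thus $e^{|t|/(2R)}w\in L^2$, and $\hat w$ is analytic in a strip. It also has compact support on the real line, so $w=0$.

Finally, suppose that unit vectors $w_n\in\mathcal H_{\rho_1}$ satisfy $\Psi w_n\to0$. By injectivity, they converge weakly to zero. Being bandlimited, they converge pointwise and boundedly, so $\|w_n\mathbf 1_J\|\to0$. This contradicts (8). ∎

Call a set of measurements *sparse* if there is an integer $m$ such that, for every $\ell$, at most $m$ of them occur in $[\tau-\ell,\tau+\ell]$ once $|\tau|$ is large enough. Finite sets are sparse.

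**Lemma 5.** Let the rates be rationally independent, $1<\rho<\rho^*$, and $h\in\mathcal G_\rho$. Every tonic operator is bounded below on $\mathcal H$, even after a sparse set of measurements is deleted.

**Proof:** Fix $\rho_1\in(1,\rho)$. By Lemmas 3 and 4, with $\Psi_\tau=\Phi_\theta$, each $\Phi_\theta$ remains bounded below on $\mathcal H_{\rho_1}$ after finitely many deletions.

For a fixed $m\geq1$, this bound is uniform over $\theta$ and all sets of at most $m$ deletions. Otherwise there are unit vectors $w_n$ and phases $\theta^{(n)}$ whose retained measurements tend to zero in $\ell^2$. By Lemma 3, one deleted measurement eventually has modulus at least $A/(2\sqrt m)$. Translate it to time $0$ and reduce the phases modulo $1/r_i$. Along a subsequence its neuron is fixed, $\theta^{(n)}\to\theta$, and $w_n\rightharpoonup w$. Each measurement converges, because its kernel converges in $L^2$. Thus $\Phi_\theta w$ is nonzero and has at most $m$ nonzero entries, contrary to the first paragraph.

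Now let $\Psi$ be a tonic operator with a sparse set deleted. Take $\theta$ and $k_0$ from the proof of (7). Obtain $\Psi_\tau$ from $\Phi_\theta$ by making the corresponding deletions among the indices $|k|\le k_0$. For large $|\tau|$ there are at most $m$ of them. Lemma 4, with the scales $1<\rho_1$, completes the proof. ∎

### 3.4 Proof of Theorem 1

**(a)** Fix $1<\rho<\rho^*$ and $h\in\mathcal G_\rho$. Statement 1 is Lemma 5.

If $\|u\|_\infty\le\eta$ with $\eta$ small, all interspike intervals are $1/r_i+O(\eta)$. The locality constants are then uniform, and (7) holds for all $\tau$ with any prescribed $(\ell,\varepsilon)$ once $\eta$ is small enough. Statement 2 follows from the second assertion of Lemma 4.

For statement 3, let responses $t$ and $t'$ to $u$ and $u'$ have the same pooled set. We claim that
$$\operatorname{dist}\big(t^i_k,\{t'^{\,i}_n:n\in\mathbb Z\}\big)\to0\qquad(|k|\to\infty).$$
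If not, translate a sequence of offending spikes to the origin and pass to a subsequence on which all trains converge locally. This gives
$$\bigcup_l(\theta_l+\mathbb Z/r_l)=\bigcup_l(\theta'_l+\mathbb Z/r_l),\qquad\theta_i=0,\quad\theta_i'\notin\mathbb Z/r_i.$$
But $\mathbb Z/r_i$ misses the $i$th progression on the right. It meets each other progression at most once, since $r_i/r_l$ is irrational. This is a contradiction.

Call a spike $t^i_k$ *ambiguous* if it is not a spike of neuron $i$ in $t'$. Its nearest spike in that train is at distance $o(1)$ and belongs to the common pool. For large $|k|$, that spike must therefore belong to a neuron $l\ne i$ in $t$.

For each pair $(i,l)$, a sufficiently remote interval of fixed length contains at most one such event. Otherwise a limit would give $n/r_i=n'/r_l$ with integers $n\ne0$ and $n'$. Thus the measurements with an ambiguous endpoint form a sparse set, with $m=2N^2$.

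For large $|k|$, two unambiguous spikes $t^i_{k-1},t^i_k$ are also consecutive in $t'$, because all remote interspike intervals of neuron $i$ are close to $1/r_i$. Equation (1) then gives $(\Phi(u-u'))^i_k=0$. Hence $\Phi(u-u')$ vanishes outside a sparse set, and Lemma 5 gives $u=u'$.

**(b)** For some $\rho<1$, a finite set $X\subset\mathcal C_\rho$ is seen by fewer than $\#X$ rows. For every $\theta$, the aliasing matrix therefore annihilates a unit vector $z\in\mathbb C^X$. With $e_c$ denoting the coordinate vectors, the function
$$f_\theta(t)=\sum_{(c,\xi)\in X}z_{c,\xi}e^{2\pi j\xi t}e_c$$
is bounded uniformly in $\theta$ and satisfies $\Phi_\theta f_\theta=0$.

Put $w=\varphi_\tau f_\theta$, with $\varphi_\tau$ as in Lemma 4. For large $L$, we have $w\in\mathcal H$ and $\|w\|=1$. In each periodic measurement, subtract $\varphi_\tau(t_k^i)(\Phi_\theta f_\theta)_k^i=0$. Bounding the increment of $\varphi_\tau$ by the integral of $|\varphi_\tau'|$ gives
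$$|(\Phi_\theta w)^i_k|\le C\int e^{-a|\theta_i+k/r_i-s|}|\varphi_\tau'(s)|\,ds.$$
By (6), $\|\Phi_\theta w\|\le C/L$.

Given a response, choose $\ell$ with $\|\psi_\tau\|\le\varepsilon$, and then choose $\tau,\theta$ as in (7). We obtain $\|\Phi w\|\le C(L^{-1}+\varepsilon)$, which is arbitrarily small. Since $\Phi$ is real, stability also fails on real-valued signals.

**(c)** Now a finite $X\subset\mathcal C_\rho$, with $\rho<1$, is *met* by fewer than $\#X$ rows. The same holds for every $X+y$. Let $\theta$ be the phases of the given response. Choose $y_0>0$ so that the intervals $x+[0,y_0]$, $x\in X$, are disjoint and lie in $\mathcal C_1$.

For each $y\in[0,y_0]$, choose a unit null vector $z(y)$ of the aliasing matrix on $X+y$. This can be done measurably: project the coordinate vectors onto the kernel and normalize the first nonzero projection. For any bounded measurable scalar function $\phi$, set
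$$\hat w_c(\xi+y)=\phi(y)z_{c,\xi}(y),$$
and set $\hat w=0$ elsewhere. By (5), $\Phi_\theta w=0$. Real and imaginary parts give an infinite-dimensional space of stimuli in this kernel.

For such a stimulus, the potential started from $0$ at $\theta_i+k/r_i$ equals $\delta_i$ at time $\theta_i+(k+1)/r_i$. If $\|v^i\|_\infty<b_i-\lambda_i\delta_i$, its derivative is positive whenever it equals $\delta_i$. It therefore cannot have reached $\delta_i$ earlier. ∎

**Remark 1.** Rational independence cannot simply be dropped from (a). Take one channel and two leaky neurons of equal rate $r<B_1<2r$. Then $\rho^*=2r/B_1>1$. For any $h$, choose the phases so that both entries of the aliasing matrix at $r/2$ are real. The columns at $\pm r/2$ then coincide, and the argument for (b) shows that $\Phi_\theta$ is not bounded below.

### 3.5 Conductance-Based Neurons

Dropping the neuron index, let a spike generator obey
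$$\dot x=f(x)+v(t)e_1,\qquad f\in C^1(\mathbb R^p;\mathbb R^p),$$
where $x_1$ is the membrane potential. A spike occurs when $x_1=\delta$ and $\dot x_1>0$. The Hodgkin–Huxley and Morris–Lecar equations have this form.

Assume that the unforced system has a periodic orbit $\gamma$ of period $1/r$ whose nontrivial Floquet multipliers lie in the open unit disk. Assume that it meets $x_1=\delta$ only transversally, and upward once per period, at $\gamma(0)$. An *admissible response* is the spike train of a solution on $\mathbb R$ whose distance from this orbit tends to zero as $t\to\pm\infty$.

Let $U_0(t,s)$ be the propagator of the variational equation along $\gamma$, and put $M=U_0(1/r,0)$. Let $\Pi$ project onto $\{x_1=0\}$ along $f(\gamma(0))$. The eigenvalues of $M\Pi$ are zero and the nontrivial multipliers. Hence the causal window
$$g(s)=e_1^{\mathsf T}(M\Pi)^nU_0(-n/r,-s)e_1,\qquad n/r\le s<(n+1)/r,\quad n\ge0,$$
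decays exponentially. It is nonzero because $g(0+)=1$. We use these windows to define $Z_i$ and $\rho^*$.

**Theorem 2. (Uniqueness for Conductance-Based Neurons)** If the rates of such neurons are rationally independent and $\rho^*>1$, then, for generic receptive fields, two stimuli with the same labeled admissible responses are equal.

**Proof:** For one neuron, let $x,x'$ be the two solutions, with currents $v,v'$. Discard the spikes in a large bounded interval and enumerate the rest as $t_k$. The currents tend to zero, so transversality and continuous dependence give
$$x(t_k),\,x'(t_k)\to\gamma(0),\qquad t_k-t_{k-1}\to1/r\qquad(|k|\to\infty).$$
The bounded difference $z=x-x'$ satisfies the exact equation
$$\dot z=\Big(\int_0^1Df(x'+\sigma z)\,d\sigma\Big)z+(v-v')e_1.$$
Let $U$ be its propagator and put $M_k=U(t_k,t_{k-1})$. Both solutions spike at $t_k$, so $z(t_k)=\Pi z(t_k)$. Therefore
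$$z(t_k)=M_k\Pi z(t_{k-1})+y_k,\qquad y_k=\int_{t_{k-1}}^{t_k}U(t_k,s)e_1(v-v')(s)\,ds.$$

We have $M_k\Pi\to M\Pi$. In a suitable norm, all but finitely many of these matrices are uniform contractions. Products of consecutive factors thus decay geometrically, uniformly in $k$. Iterating backward and taking the first coordinate gives
$$0=\sum_{n\ge0}e_1^{\mathsf T}(M_k\Pi)\cdots(M_{k-n+1}\Pi)\,y_{k-n}=\big(g_k*(v-v')\big)(t_k),$$
where the last equality defines $g_k$.

These windows share an exponential bound and converge almost everywhere to $g$, hence also in $L^1$. Doing this for each neuron shows that a tonic operator annihilates $u-u'$. Lemma 5 gives $u=u'$. ∎

## 4 Multisensory Identification

The duality observed in [1] transfers the threshold to experimental design. Consider one IAF neuron with unknown real kernels $h^c\in L^1(\mathbb R)$, with no bound on their memory. Let $\mathcal P$ denote ideal low-pass filtering to the band of each channel.

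On trial $i=1,\dots,N$, set the bias so that the spontaneous rate is $r_i$. Present all channels concurrently, using test stimuli $\mathcal P\phi^{ic}$ with $\phi\in\mathcal F$.

**Theorem 3. (Multisensory Identification Threshold)** If the trial rates are rationally independent and $\rho^*>1$, then, for generic $\phi$, every projection $\mathcal Ph$ is stably identified as $\Phi^+q$. If $\rho^*<1$, then for every $\phi\in\mathcal F$ and every $h$, the measurement operator fails to be bounded below on $\mathcal H$.

**Proof:** The current on trial $i$ is
$$\sum_ch^c*\mathcal P\phi^{ic}=\sum_c\phi^{ic}*\mathcal Ph^c.$$
The trials therefore form a population with receptive fields $\phi$ and stimulus $\mathcal Ph\in\mathcal H$. Apply Theorem 1. ∎

## 5 Examples

For receptive fields in general position, the necessary density conditions of [8] take the form of the *spike count*
$$\int(D_1(\xi)-s)_+\,d\xi\le\text{the sum of the }N-s\text{ smallest rates},\qquad s=0,\dots,N. \tag{9}$$
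For equal bandwidths $B$, this reads $\sum_i\min(r_i,B)\ge dB$, the rate analogue of the criterion in [4, 5].

To verify (3), it suffices to find functions $a_i\ge0$, vanishing on $Z_i$, such that
$$\sum_ia_i(\xi)\ge D_\rho(\xi),\qquad\sum_{n\in\mathbb Z}a_i(\xi+nr_i)\le1\qquad\text{for all }\xi\text{ and }i. \tag{10}$$
Indeed, summing over $F$ gives (3).

**Example 1. (Two signals, three neurons)** Let $d=2$ and $B_1=B_2=B$, with three IAF neurons of rationally independent rates. Repeatedly subtract the smallest rate from the other two, stopping when the largest exceeds the sum of the others. If the final triple is $r'_1<r'_2<r'_3$, then
$$\rho^*B=\frac{r_1+r_2+r_3}{2}-\frac{r_3'-r_1'-r_2'}{2}. \tag{11}$$

This algorithm stops for Lebesgue-almost every triple. The exceptional directions form, up to a linear change of coordinates, the Rauzy gasket [21, 22]. For rates obeying the triangle inequality, the spike count allows every $B\le(r_1+r_2+r_3)/2$. It is therefore too optimistic for almost every such triple. With rates very close to $(90,91,93)$, it allows $B\approx137$, while the true threshold is $B\approx94$.

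**Proof:** We use the familiar induction for systems of isometries described in [22]; see also [23]. Join $\xi$ to $\xi+r_i$ whenever both lie in $[0,W]$, where $W=\rho B$. Let $r_1$ be smallest. If $W<r_1$, there are no edges.

Otherwise slide each edge $\{\xi,\xi+r_i\}$, $i\ne1$, along an $r_1$-edge to $\{\xi+r_1,\xi+r_i\}$. The vertices in $[0,r_1)$ now have degree at most one and can be deleted. What remains is the graph for length $W-r_1$ and the subtracted triple. These operations preserve the cycle rank of every component that has a cycle.

For the final triple, lengths below $r_1'+r_2'$ give subgraphs of orbits of an irrational rotation, hence forests. Greater lengths contain entire dense orbits, with infinitely many four-cycles attached. Thus the original graph is a forest when $W$ is below the right side of (11). Above that value, it has a finite subgraph with more edges than vertices.

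In the latter case, let $F$ be the vertex set of that subgraph. Each $r_i$-edge reduces the number of classes modulo $r_i$ by one, so $\sum_i\#(F\bmod r_i)<2\#F$. After recentering the interval, this violates (3).

In the forest case, the incidence graph between frequencies and rows is also a forest. Indeed, a cycle in it would give a closed trail in the original graph. Every nonempty finite $F$ in the band is therefore met by at least $2\#F+1$ rows.

Blind frequencies occur only in the three rows through $0$, all of which see $0$. If $0\in F$, no row is lost. If $0\notin F$, apply the bound to $F\cup\{0\}$ and discard those three rows. At least $2\#F$ remain, proving (3). ∎

**Example 2. (A factor of two)** Suppose that (9) holds. Replacing each neuron by two leaky neurons of any strictly greater rates gives $\rho^*>1$. On the other hand, for each $d\geq2$ there are rates at which $d+1$ neurons satisfy (9), while $2d-1$ neurons admit invisible stimuli for all receptive fields.

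**Proof:** Condition (9) forces $N\ge d$. Pad $(B_c)$ with zeros to length $N$. Then (9) says that, for each $k$, the $k$ smallest rates sum to at least the $k$ smallest bandwidths. By the majorization theorem [24], there is a doubly stochastic matrix $(\pi_{ic})$ with $\sum_c\pi_{ic}B_c\le r_i$.

Give each replacement of neuron $i$ the function $\frac12\sum_{c\le d}\pi_{ic}\mathbf 1_{I_c(\rho)}$. At rate $r'>r_i$, its sum along a row is at most $\frac12(1+\rho r_i/r')$. Thus (10) holds for some $\rho>1$.

For the second claim, let all bandwidths equal $B$, and choose $dB/(d+1)<r<B$. Use rationally independent rates sufficiently close to $r$. Any $d+1$ of them satisfy (9). In every channel, take $E_c=\{-r/2,r/2\}+[-\eta,\eta]$, with $\eta$ small and fixed. Then $E\subset\mathcal C_\rho$ for some $\rho<1$, and
$$\Delta(E)\ge2\eta(2d-N)-\sum_i|r_i-r|.$$
This is positive for $N=2d-1$ and rates close enough to $r$. Lemma 1(a) and Theorem 1(c) apply. ∎

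**Example 3. (Audio and video with diverse rates)** Take $n$ video channels of bandwidth $B$ and one audio channel of bandwidth $\beta n$. Use $N=\lceil\alpha n\rceil$ IAF neurons. Draw their rates independently from any fixed density on $[r_-,r_+]$, where $r_->B$, and let $\bar r$ be its mean.

As $n\to\infty$, the spike count requires $\alpha\ge1$ and $\alpha\bar r\ge B+\beta$. If both inequalities are strict, then $\rho^*>1$ with probability tending to one.

Separate circuits for the two senses need at least $n+\beta n/r_+$ neurons. For $\beta=\bar r-B$ and $B\ll\bar r\approx r_+$, this is nearly $2n$. The common circuit needs only slightly more than $n$.

**Proof:** Choose $\rho>1$, $B'\in(\rho B,r_-)$ and $\beta'$ with $\rho\beta<\beta'<\alpha\bar r-B'$. Put
$$s_i(\xi)=\mathbf 1_{\{\xi\notin Z_i\}}\Big(1-\frac nN\mathbf 1_{\{\operatorname{dist}(\xi,r_i\mathbb Z)\le\rho B/2\}}\Big),\qquad\sigma(\xi)=\sum_ir_is_i(\xi),$$
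$$a_i(\xi)=\frac nN\mathbf 1_{\{|\xi|\le\rho B/2\}}+\frac{r_is_i(\xi)}{\sigma(\xi)}\mathbf 1_{\{|\xi|\le\rho\beta n/2\}}.$$
Almost surely the rates are rationally independent and the blind sets are disjoint. Hence $\sigma\ge(N-1)r_-(1-1/\alpha)$ everywhere. Also $a_i$ vanishes on $Z_i$, and $\sum_ia_i=D_\rho$.

By the Riemann–Lebesgue lemma, $\xi/r_i\bmod1$ becomes uniform and independent of $r_i$ in distribution as $|\xi|\to\infty$. Thus
$$\mathbb E\big[r_i\mathbf 1_{\{\operatorname{dist}(\xi,r_i\mathbb Z)\le B'/2\}}\big]\to B'.$$
Apply Hoeffding's inequality at the $O(n)$ points of a grid with spacing $(B'-\rho B)/2$. Each indicator in $s_i$ is dominated by the wider indicator at the nearest grid point. For some fixed $\xi_0$, with probability tending to one,
$$\sigma(\xi)\ge\beta'n\qquad(\xi_0\le|\xi|\le\rho\beta n/2).$$

On any row, write the total video contribution to $a_i$ as $1-s$. Then $s_i\le s$ along that row. The row contains at most $1+\rho\beta n/r_i$ audio frequencies, of which $O(1)$ lie in $[-\xi_0,\xi_0]$. Its audio contribution is therefore at most
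$$s\big(\rho\beta/\beta'+O(1/n)\big)\le s$$
for large $n$. This proves (10). ∎

## 6 Conclusion

For tonic IAF populations with rationally independent rates, the marriage condition locates the threshold for stable multisensory decoding of finite-energy bandlimited stimuli. Above it, generic receptive fields encode every stimulus, and neuron labels are unnecessary for uniqueness. Below it, no design of the receptive fields restores stability. The same condition governs identification and guarantees uniqueness from admissible conductance-based responses.

The stability constants obtained here are not explicit, and for strong stimuli they may depend on the response. Quantitative bounds, the critical case $\rho^*=1$, and the exact threshold for rationally dependent rates remain open.
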